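# Gram Matrices of Circulant Sketches Are Differentially Private from d² Gaussian Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Upadhyay (2014) proposed to sanitize an $n\times d$ matrix $A$ with a projection $\Phi$ built from $r$ rows of a Gaussian circulant matrix, which takes only $n$ Gaussian samples. The sketch $\Phi A$ cannot be private once $rd>n$. A mechanism for covariance queries, however, publishes only the Gram matrix $(\Phi A)^{\mathsf T}\Phi A$. We ask whether this matrix can be private when the sketch is not.

It can, and the threshold is $n\approx d^2$. After one extra diagonal of signs is inserted in the projection, the Gram matrix is $(\varepsilon,\delta)$-differentially private whenever $n\ge d^2\,\mathrm{polylog}(n/\delta)$ and $d\,\mathrm{polylog}(n/\delta)\le r\le n$. The singular values of $A$ need only be $(2+o(1))\sqrt{r\ln(5/\delta)}/\varepsilon$, as for a dense Gaussian projection, leading constant included. Conversely, $d(d+1)/2$ Gaussian samples are necessary. For the full circulant the threshold is sharp: a fast preconditioner gives privacy when $n\ge(1+\eta)d^2$, and no preconditioner with finitely many outcomes does when $n\le d^2$.

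**Keywords.** Circulant matrices, differential privacy, Gaussian quadratic forms, sampling complexity.

## 1 Introduction

Blocki *et al.* [5] showed that a dense Gaussian projection of a matrix with large singular values is differentially private without added noise. Upadhyay [19] sought the same guarantee from $\Phi=PWD$. Here $P$ consists of $r$ rows of a Gaussian circulant matrix, $W$ is the Walsh–Hadamard matrix, and $D$ is a diagonal of random signs.

The privacy claim [19, Theorem 8] does not hold as stated. Given the signs, $\Phi A$ lies in a subspace of dimension at most $n$, and when $rd>n$ this subspace distinguishes neighbouring inputs (Theorem 12(b)). The covariance mechanism of [19] is meant to publish less, namely
$$G(A)=(\Phi A)^{\mathsf T}(\Phi A).$$
For a dense Gaussian projection, $G(A)$ is a sufficient statistic for $\Phi A$, so the two are equally private. A circulant projection lacks the rotational symmetry behind this fact. This suggests our question: *can the Gram matrix of a circulant sketch be private although the sketch is not, and how many Gaussian samples does that take?*

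Table 1 gives the answer. The positive results hold even if all randomness except the Gaussian vector is published. The negative ones hold even if all of it is secret.

| Published | Projection | Range | Sufficient least singular value |
|---|---|---|---|
| sketch | dense Gaussian [5] | $rn$ samples | $\tilde O(\sqrt r/\varepsilon)$ |
| sketch | circulant (Theorem 12) | $n<rd$ | none |
| Gram matrix | circulant (Theorem 12) | $n<d(d+1)/2$ | none, if the sketch has rank $d$ |
| Gram matrix | circulant (Theorem 5) | $n\ge\tilde\Omega(d^2)$, $r\ge\tilde\Omega(d)$ | $2(1+\eta)\sqrt{r\ln(5/\delta)}/\varepsilon$ |
| Gram matrix | full circulant (Theorem 12) | $n\le d^2$ | none |
| Gram matrix | full circulant (Theorem 11) | $n\ge(1+\eta)d^2$ | $O_\eta(\sqrt n\ln(1/\delta)/\varepsilon)$ |

*Table 1: Privacy of sketches and of their Gram matrices.*

**OVERVIEW OF THE CONSTRUCTION.** We use $\Phi=PD'WD$, where $D'$ is a second diagonal of signs. Some change to [19] is unavoidable. The matrix $WD$ sends the first basis vector $e$ to a constant vector, so $|PWDe|^2/r$ is a single squared Gaussian for every $r$, contrary to [19, Theorem 11]. For the sharp threshold we replace $D'WD$ by a short product of plane rotations.

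**TECHNIQUES USED FOR THE PRIVACY PROOF.** The entries of $G(A)$ are about $d^2/2$ quadratic forms in $n$ Gaussians, and we have no formula for their joint density. We therefore move $A$ continuously to its neighbour and cancel the change in $G(A)$ by moving the Gaussian vector. The privacy loss is controlled by the Gaussian divergence of this motion (Lemma 6).

This argument needs the quadratic forms to be nearly orthogonal. That is a statement about a matrix polynomial of degree four in the signs of $D'$, which we prove for every set of rows (Lemma 8).

**TECHNIQUES USED FOR THE LOWER BOUND.** With too few samples, the entries of $G(A)$ satisfy polynomial identities. We show that a generic rank-one change of $A$ changes the set of identities.

**RELATED WORK.** Sheffet [17] and Lev *et al.* [12] sharpened the analysis of dense Gaussian sketches, and Lev *et al.* [13] gave a private sketching mechanism based on fast transforms. Upadhyay [20] gave counterexamples to the privacy of several structured sketches, including one built from partial circulant matrices. We know of no earlier result in which the Gram matrix of a non-private structured sketch is shown to be private. Circulant projections in the form used here go back to work of Hinrichs and Vybíral; see [22].

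Like [19], we count real Gaussian samples in a projection that does not depend on the data. The number of random bits used by an unrestricted mechanism is a different measure [6, 9].

We borrow several tools. The integration by parts is Malliavin's [16]. Bounding a divergence through a change of variables comes from the work of Ramer and of Üstünel and Zakai [21]. Lemma 8 is related to subspace embeddings for tensor sketches [2], where the two tensor factors receive independent randomness; here they receive the same signs. Kac's walk was proposed for dimension reduction in [3] and analysed in [11].

## 2 Preliminaries, Notations, and Basic Definitions

**NOTATIONS.** We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. $\mathrm{Sym}_k$ is the space of real symmetric $k\times k$ matrices. An *isometry* is a real matrix with orthonormal columns.

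Coordinates of $\mathbb R^n$ are indexed by $\mathbb Z_n$, where $n>d$ is even. The shift is $Se_j=e_{j+1}$, the unitary Fourier matrix is $\mathcal F$, and $\omega=e^{2\pi i/n}$. For $T\subseteq\mathbb Z_n$ of size $r$ and $\alpha\sim\mathcal N(0,I_n)$, the partial circulant matrix $P$ is defined by
$$(Px)_t=\langle\alpha,S^tx\rangle,\qquad t\in T.$$

The letters $C,c$ denote positive absolute constants that may change from line to line. Throughout, $0<\varepsilon,\eta\le1$ and $0<\delta<1/2$. With sufficiently large absolute constants $C_0,C_1$, put
$$\tau=\ln(5/\delta),\qquad p=C_0\ln(n/\delta),\qquad \kappa=C_1(d+p).$$
The notations $\tilde O,\tilde\Omega$ hide powers of $p$.

**PRIVACY MODEL USED IN THIS PAPER.** Matrices $A,A'\in\mathbb R^{n\times d}$ are *neighbours* if $A'=A+yz^{\mathsf T}$ with $|y|=1$ and $|z|\le1$. This includes changing one row by a vector of length at most one. A matrix is *$w$-admissible* if its $d$ singular values are at least $w$.

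**Definition.** A mechanism $M$ is *$(\varepsilon,\delta)$-differentially private on $w$-admissible inputs* if
$$\Pr[M(A)\in\mathcal E]\le e^\varepsilon\Pr[M(A')\in\mathcal E]+\delta$$
for all $w$-admissible neighbours $A,A'$ and all events $\mathcal E$.

**PROBABILITY THEORY.** Given matrices $H_j$ indexed by $j\in\mathbb Z_n^q$ and a set $R\subseteq\{1,\dots,q\}$, define the *flattening*
$$H_{[R]}=\sum_j\Big(\bigotimes_{i\in R}e_{j_i}\Big)\Big(\bigotimes_{i\notin R}e_{j_i}\Big)^{\mathsf T}\otimes H_j.$$

**Fact 1** (iterated noncommutative Khintchine inequality [10, 4]). Let $q\le4$, and let the complex matrices $H_j$ have at most $n^2$ rows and columns. Let $\xi^1,\dots,\xi^q$ be independent vectors of independent signs or standard Gaussians. Then the $L^p$ norm of $\|\sum_j\xi^1_{j_1}\cdots\xi^q_{j_q}H_j\|$ is at most $Cp^{q/2}\max_R\|H_{[R]}\|$.

**Fact 2** (hypercontractivity). A homogeneous Gaussian or Rademacher chaos $X$ of degree $q$ with values in a Hilbert space satisfies $\|X\|_{L^t}\le(t-1)^{q/2}\|X\|_{L^2}$ for $t\ge2$.

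We use both with Markov's inequality: a variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$.

**Fact 3** ([18]). Let $F$ be unitary with entries of modulus $n^{-1/2}$, let $U$ be an $n\times(d+1)$ isometry, and let $D$ be a diagonal of independent signs. With probability at least $1-e^{-p}$, every row of $FDU$ has squared length at most $\kappa/n$.

The proof in [18], written for $F=W$, applies to every such $F$. Each row length is a convex $n^{-1/2}$-Lipschitz function of the signs with second moment $(d+1)/n$.

**Lemma 4** (Pisier; see [15]). Suppose $\ln\mathbb Ee^{tX}\le\nu t^2/(2(1-ct))$ for $0<t<1/c$. If $0\le\phi\le1$ and $\mathbb E\phi=e^{-y}$, then $\mathbb E[\phi X]\le e^{-y}(\sqrt{2\nu y}+cy)$.

*Proof.* Jensen's inequality gives $te^y\,\mathbb E[\phi X]\le y+\ln\mathbb Ee^{tX}$. Optimize over $t$. □

## 3 Circulant Gram Matrices and Differential Privacy

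> **Construction 1.** Let $n$ be a power of two and let $T$ be any set of $r$ rows.
> 1. Draw independent diagonals of signs $D,D'$, and set $Q=D'WD$.
> 2. Draw $\alpha\sim\mathcal N(0,I_n)$, and set $\Phi=PQ$.
> 3. Publish $Q$ and $G(A)=(\Phi A)^{\mathsf T}\Phi A$.

*Figure 1: The circulant Gram mechanism.*

**Theorem 5.** *Privacy Guarantee.* Let $\Lambda=C\eta^{-6}p^4$ with $C$ sufficiently large, and suppose $n\ge\Lambda\kappa^2$ and $r\ge\Lambda\kappa$.

(a) Construction 1 is $(\varepsilon,\delta)$-differentially private on $w$-admissible inputs if
$$w\ge2(1+\eta)\sqrt{r\tau}/\varepsilon.$$

(b) If neighbours differ only in that one row of length at most one is replaced by zero, it suffices that
$$(1+\eta)\frac{\sqrt{r\tau}}{w^2}+\frac{Cp\sqrt{\kappa\tau}}{\eta^2w}\le\varepsilon.$$

The condition on $r$ follows from the one on $n$ whenever $rd>n$, which is the range of our question.

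The constant 2 in (a) cannot be lowered even for a dense Gaussian projection. For $d=1$ one must compare $w^2\chi_r^2$ with $(w+1)^2\chi_r^2$. As $r\to\infty$ this becomes a Gaussian shift of $\sqrt{2r}/w$ standard deviations. For fixed $\varepsilon$ and $\delta\to0$, the largest private shift is $(1+o(1))\varepsilon/\sqrt{2\tau}$.

The proof uses four lemmas.

### 3.1 Privacy of Gaussian quadratic forms

For $s\in[0,1]$, let $x\mapsto K^s_x$ be an injective linear map from $\mathbb R^N$ to $\mathrm{Sym}_n$, continuously differentiable in $s$. Define $q_s(\alpha)\in\mathbb R^N$ and $\sigma_s(\alpha)$ by
$$\langle q_s(\alpha),x\rangle=\alpha^{\mathsf T}K^s_x\alpha,\qquad \sigma_s(\alpha)=\min_{x\ne0}\frac{|K^s_x\alpha|}{\|K^s_x\|_F}.$$
At a given $s$, choose $x_1,\dots,x_N$ so that the matrices $K_i=K^s_{x_i}$ are Frobenius-orthonormal. Put $\dot K_i=\partial_sK^s_{x_i}$, with $x_i$ held fixed. The sums below do not depend on this choice.

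**Lemma 6.** Let $\rho>0$, $0<\gamma\le1$, $1/n\le\theta\le1$, and let $b_s\ge0$ be continuous. Suppose that for every $s$,
$$\Big\|\sum_iK_i^2\Big\|\le\beta,\qquad \sum_i(\operatorname{tr}\dot K_i)^2\le b_s^2,\qquad \sum_i\|\dot K_i\|_F^2\le\rho^2,\qquad \Pr[\sigma_s\le\gamma+\theta]\le e^{-p}.$$
Let $\ell\ge3\sqrt p$, and put
$$\zeta=\frac{3\sqrt\beta}\theta+\frac7\ell,\qquad \varepsilon_s=\frac{b_s+2\ell^2\rho}{\gamma^2}\sqrt\tau\,(1+2\zeta\sqrt\tau).$$
If $\int_0^1\varepsilon_s\,ds\le\varepsilon$, then $\Pr[q_1\in\mathcal E]\le e^\varepsilon\Pr[q_0\in\mathcal E]+4\delta/5$ for every event $\mathcal E$. The same holds with $0$ and $1$ exchanged.

*Proof.* **Step 1: a vector field that imitates the change in $s$.** Fix $s$ and use the coordinates given by the $x_i$. Let $J(h)$ be the $n\times N$ matrix with columns $K_ih$, and let $J=J(\alpha)$. Let $\dot J$ have columns $\dot K_i\alpha$, and let $\dot q=\dot J^{\mathsf T}\alpha$.

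Then $\sigma_s$ is the least singular value of $J$, and $\|J(h)\|_F\le\sqrt\beta|h|$. Hence $\|K_x\|\le\sqrt\beta|x|$, and $\sigma_s$ is $\sqrt\beta$-Lipschitz in $\alpha$. Since $\|\dot K_x\|_F\le\rho\|K_x\|_F$, it is also $2\rho|\alpha|$-Lipschitz in $s$.

Where $\sigma_s>0$, define
$$x=\tfrac12(J^{\mathsf T}J)^{-1}\dot q,\qquad v=Jx=K_x\alpha.$$
Then $2J^{\mathsf T}v=\dot q$. In words, the derivative of $q_s$ in the direction $v$ equals $\partial_sq_s$.

Differentiate this identity in a direction $h$. The symmetry of the $K_i$ gives $J(h)^{\mathsf T}v=J(v)^{\mathsf T}h$, so $J^{\mathsf T}\partial_hv=(\dot J-J(v))^{\mathsf T}h$. Also $\partial_hv=K_xh+J\partial_hx$. With $\Pi$ the orthogonal projection onto the range of $J$, we obtain
$$\nabla v=(I-\Pi)K_x+J(J^{\mathsf T}J)^{-1}(\dot J-J(v))^{\mathsf T}.\tag{1}$$

**Step 2: truncation.** Define three cutoffs with values in $[0,1]$, each interpolating linearly:

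- $\psi_s$ rises from 0 to 1 as $\sigma_s$ goes from $\gamma$ to $\gamma+\theta$;
- $\chi_1$ falls from 1 to 0 as $\|\dot J\|_F$ goes from $\rho\ell$ to $2\rho\ell$;
- $\chi_2$ falls from 1 to 0 as $|\dot q-\mathbb E\dot q|$ goes from $\rho\ell^2$ to $2\rho\ell^2$.

Let $\mathcal G$ be the open set where $\sigma_s>\gamma+\theta$, $\|\dot J\|_F<\rho\ell$ and $|\dot q-\mathbb E\dot q|<\rho\ell^2$. We have $\mathbb E\|\dot J\|_F^2\le\rho^2$ and $\mathbb E|\dot q-\mathbb E\dot q|^2\le2\rho^2$. So Fact 2 gives $\Pr[\mathcal G^c]\le3e^{-p}$.

Put $\chi=\psi_s\chi_1\chi_2$, $u=\chi v$, and $a=(b_s+2\ell^2\rho)/(2\gamma^2)$. Where $\chi>0$, we have $|\dot q|\le2\gamma^2a$, and therefore
$$|x|\le a,\qquad |v|\le\gamma a,\qquad \|\dot J\|_F\le2\gamma^2a/\ell.$$
On the same set, $\|\dot J\|_F$ and $|\dot q-\mathbb E\dot q|$ have gradients of length at most $\rho$ and $4\rho\ell$. Hence $|\nabla\chi|\le\sqrt\beta/\theta+5/\ell$.

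By (1), $\nabla u$ differs from $\chi(I-\Pi)K_x$ by a matrix of Frobenius norm at most $a(2\sqrt\beta/\theta+7/\ell)$. Thus $u$ is Lipschitz, and almost everywhere
$$|u|\le a,\qquad \|\nabla u\|_F\le a(1+\zeta),\qquad \|\nabla u\|\le a\zeta.\tag{2}$$

**Step 3: the divergence has light tails.** Write $\nabla^*u=\langle u,\alpha\rangle-\operatorname{tr}\nabla u$. For $0<t<1/(a\zeta)$, the map $\alpha\mapsto\alpha-tu(\alpha)$ is a bi-Lipschitz bijection of $\mathbb R^n$. Changing variables gives
$$\mathbb E\big[\det(I-t\nabla u)\exp(t\langle u,\alpha\rangle-t^2|u|^2/2)\big]=1.$$
For $\|M\|<1$, the logarithmic series and the bound $|\operatorname{tr}M^k|\le\|M\|_F^2\|M\|^{k-2}$ give
$$\ln\det(I-M)\ge-\operatorname{tr}M-\frac{\|M\|_F^2}{2(1-\|M\|)}.$$
Combining these with (2),
$$\ln\mathbb Ee^{t\nabla^*u}\le\frac{a^2(1+\zeta)^2t^2}{1-a\zeta t}.\tag{3}$$

**Step 4: a differential inequality.** Let $f:\mathbb R^N\to[0,1]$ be smooth with bounded gradient, and put $F(s)=\mathbb E[f(q_s)\psi_s]$. This function is Lipschitz. By Step 1 and Gaussian integration by parts, for almost every $s$,
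$$F'(s)=\mathbb E\big[f(q_s)\big(\nabla^*(\psi_sv)+\partial_s\psi_s\big)\big]=\mathbb E[f(q_s)\psi_s\nabla^*u]+\mathbb E[f(q_s)\Delta],$$
where $\Delta=\nabla^*(\psi_sv)+\partial_s\psi_s-\psi_s\nabla^*u$ vanishes on $\mathcal G$.

To bound $\Delta$, note that every field satisfies $|\nabla^*u|\le|u||\alpha|+\sqrt n\|\nabla u\|_F$. By (1) and the Lipschitz bounds on $\sigma_s$,
$$|\psi_sv|\le\frac{|\dot q|}{2\gamma},\qquad \|\nabla(\psi_sv)\|_F\le\frac{(1+\zeta)|\dot q|}{2\gamma^2}+\frac{\|\dot J\|_F}\gamma,\qquad |\partial_s\psi_s|\le2n\rho|\alpha|.$$
By Fact 2, $|\dot q|$ and $\|\dot J\|_F$ have $L^4$ norms at most $2\gamma^2a$. Hence $\|\Delta\|_{L^2}\le Ca(1+\zeta)n^{3/2}$. Cauchy–Schwarz and the choice of $C_0$ now give $\mathbb E|\Delta|\le\varepsilon_se^{-\tau}$.

Write $F(s)=e^{-y}$. Lemma 4 and (3) bound the main term by $e^{-y}(2a(1+\zeta)\sqrt y+a\zeta y)$. For $y\le\tau$ this is at most $\varepsilon_sF(s)$. For $y>\tau$ it is at most $\varepsilon_se^{-\tau}$, because it decreases in $y\ge1$. Therefore $F'\le\varepsilon_s(F+2e^{-\tau})$, and
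$$\mathbb Ef(q_1)\le F(1)+e^{-p}\le e^\varepsilon\,\mathbb Ef(q_0)+2(e-1)e^{-\tau}+e^{-p}\le e^\varepsilon\,\mathbb Ef(q_0)+4\delta/5.$$
Approximating indicators by smooth functions proves the claim. Reversing the path gives the other direction. □

### 3.2 The quadratic forms of a circulant sketch

Fix $w$-admissible neighbours $A$ and $A'=A+yz^{\mathsf T}$, with $w>1$, and put $A_s=A+syz^{\mathsf T}$. Let $U$ be an $n\times(d+1)$ isometry whose range contains $y$ and the columns of $A$. Let $Q$ be any orthogonal matrix, and put $V=QU$.

For a vector $x\in\mathbb R^{d+1}$ and a $(d+1)\times(d+1)$ matrix $Z$, define
$$L_x=[S^tVx]_{t\in T}\in\mathbb R^{n\times r},\qquad \mathcal K_Z=\sum_{t\in T}S^tVZV^{\mathsf T}S^{-t}.$$
Write $L_i=L_{e_i}$. Then $\mathcal K_{xx'^{\mathsf T}}=L_xL_{x'}^{\mathsf T}$ and $\operatorname{tr}\mathcal K_Z=r\operatorname{tr}Z$.

Call $V$ *flat* if all rows of $\mathcal FV$ have squared length at most $\kappa/n$. When $T=\mathbb Z_n$, both $\sum_iL_i^{\mathsf T}L_i$ and $\sum_iL_iL_i^{\mathsf T}$ are circulant, with eigenvalues equal to $n$ times these squared lengths. Shrinking $T$ takes a principal submatrix of the first and decreases the second. So a flat $V$ satisfies
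$$\Big\|\sum_iL_i^{\mathsf T}L_i\Big\|\le\kappa,\qquad \Big\|\sum_iL_iL_i^{\mathsf T}\Big\|=\|\mathcal K_I\|\le\kappa.\tag{4}$$
We need two further conditions:
$$\|\mathcal K_Z\|_F^2\ge\lambda r\|Z\|_F^2\quad\text{for all }Z\in\mathrm{Sym}_{d+1},\tag{5}$$
$$\Pr_\alpha\big[\,|\mathcal K_Z\alpha|>(\gamma+\theta)\|\mathcal K_Z\|_F\text{ for all nonzero }Z\in\mathrm{Sym}_{d+1}\big]\ge1-e^{-p}.\tag{6}$$

**Lemma 7.** Let $V$ be flat and satisfy (5). Every orthonormal family $K_i$ in $\{\mathcal K_Z:Z\in\mathrm{Sym}_{d+1}\}$ satisfies
$$\Big\|\sum_iK_i^2\Big\|\le\beta:=\frac{\kappa\|\mathcal K_I\|}{\lambda r}.$$
If (6) also holds, then $q_s=G(A_s)$ satisfies the four inequalities assumed in Lemma 6, with this $\beta$ and
$$b_s=\frac{2h_s\sqrt r}{\sqrt\lambda\,(w-1)},\qquad \rho=\frac{2\sqrt\kappa}{\sqrt\lambda\,(w-1)}.$$
Here $h_s\le1$ is the length of the projection of $y$ onto the range of $A_s$.

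*Proof.* By simultaneous diagonalization of two quadratic forms, we may take $K_i=\mathcal K_{Z_i}/\|\mathcal K_{Z_i}\|_F$ with the $Z_i$ orthonormal. Extend the $Z_i$ to an orthonormal basis of all square matrices. The sum of $\mathcal K_Z\mathcal K_Z^{\mathsf T}$ over such a basis does not depend on the basis. By (5) and (4),
$$\lambda r\sum_iK_i^2\preceq\sum_{i,j}L_iL_j^{\mathsf T}L_jL_i^{\mathsf T}\preceq\kappa\,\mathcal K_I.$$

Now write $A_s=UB_s$. For $X\in\mathrm{Sym}_d$,
$$\langle G(A_s),X\rangle=\alpha^{\mathsf T}\mathcal K_{B_sXB_s^{\mathsf T}}\,\alpha,$$
so (6) gives the required bound on $\sigma_s$. At a fixed $s$, put
$$\Sigma=B_s^{\mathsf T}B_s,\qquad O=B_s\Sigma^{-1/2},\qquad \bar y=U^{\mathsf T}y,\qquad \bar z=\Sigma^{-1/2}z.$$
Then $O$ is an isometry, $|O^{\mathsf T}\bar y|=h_s$, and $|\bar z|\le1/(w-1)$.

For $X=\Sigma^{-1/2}X'\Sigma^{-1/2}$ we have $B_sXB_s^{\mathsf T}=OX'O^{\mathsf T}$. Its derivative in $s$, with $X$ fixed, is
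$$\dot Z=\bar y(OX'\bar z)^{\mathsf T}+(OX'\bar z)\bar y^{\mathsf T}.$$
Let $X'$ range over an orthonormal basis of $\mathrm{Sym}_d$. Then
$$\sum_{X'}(\operatorname{tr}\mathcal K_{\dot Z})^2=4r^2\sum_{X'}(\bar y^{\mathsf T}OX'\bar z)^2\le4r^2h_s^2|\bar z|^2.$$
Moreover $\sum_{X'}(X'\bar z)(X'\bar z)^{\mathsf T}\preceq|\bar z|^2I$. Together with (4) and $\|L_{\bar y}\|_F^2=r$, this gives
$$\sum_{X'}\|\mathcal K_{\dot Z}\|_F^2\le4|\bar z|^2\sum_i\|L_{\bar y}L_i^{\mathsf T}\|_F^2\le4|\bar z|^2\kappa r.$$
Normalizing the basis as in the first paragraph divides both sums by at least $\lambda r$. □

The next lemma is where $n\approx d^2$ enters.

**Lemma 8.** Let $Q=D'WD$ and $\kappa^2\le n$. With probability at least $1-(2n+3)e^{-p}$, the matrix $V$ is flat, $\|\mathcal K_I\|\le Cp(1+r\kappa/n)$, and (5) holds with $\lambda=1-Cp^2\kappa/\sqrt n$.

*Proof.* Let $v_j^{\mathsf T}$ be the rows of $WDU$, so that $\sum_jv_jv_j^{\mathsf T}=I$. By Fact 3 we may condition on a $D$ for which $|v_j|^2\le\kappa/n$ for all $j$. A second use of Fact 3 shows that $V$ is flat. Let $\xi_j$ be the signs of $D'$.

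We have $\|\mathcal K_I\|=\|\sum_j\xi_jH_j\|^2$, where $H_j=\sum_{t\in T}e_{j+t}(e_t\otimes v_j)^{\mathsf T}$. Here $\sum_jH_j^{\mathsf T}H_j=I$ and $\sum_jH_jH_j^{\mathsf T}\preceq(r\kappa/n)I$. Fact 1 gives the bound on $\|\mathcal K_I\|$.

For (5), put $M=VZV^{\mathsf T}$ and $\pi_m=\frac1{nr}|\sum_{t\in T}\omega^{mt}|^2$. The $\pi_m$ sum to one. Parseval's identity along each cyclic diagonal gives
$$\|\mathcal K_Z\|_F^2=r\sum_m\pi_m\sum_l\Big|\sum_j\omega^{mj}M_{j,j+l}\Big|^2.$$
Fix $m$ and discard the term $l=0$. The remaining sum over $l$ is the quadratic form, evaluated at the vector of entries of $Z$, of the matrix
$$H=\sum_{j_2-j_1=j_4-j_3\ne0}\xi_{j_1}\xi_{j_2}\xi_{j_3}\xi_{j_4}\,\omega^{m(j_1-j_3)}(v_{j_1}\otimes v_{j_2})(v_{j_3}\otimes v_{j_4})^{\mathsf T}.$$
By a union bound over $m$, it suffices to show that $\|H-I\|\le Cp^2\kappa/\sqrt n$ with probability $1-2e^{-p}$. Each summand has Frobenius norm at most $\kappa^2/n^2$. We split the summands into three groups.

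*Terms with $j_1=j_3$.* These also have $j_2=j_4$. Their sum is $I-\sum_j(v_j\otimes v_j)(v_j\otimes v_j)^{\mathsf T}$, which is within $\kappa^2/n$ of $I$.

*Terms with $j_2=j_3$ or $j_1=j_4$.* Both equalities hold for only $n$ terms, which contribute at most $\kappa^2/n$. The others number at most $2n^2$ and form a chaos of degree two, in which each monomial arises from at most eight terms. Its Frobenius norm is at most $4\kappa^2/n$ in $L^2$. By Fact 2 it is at most $Cp\kappa^2/n$ with probability $1-e^{-p}$.

*Terms with four distinct indices.* Colour $\mathbb Z_n$ independently and uniformly with four colours. The sum of these terms is $4^4$ times the expected sum of the terms in which each $j_i$ has colour $i$. For a fixed colouring, that sum is a chaos of the form in Fact 1. Its flattenings are submatrices of the flattenings of the coefficient array over all $j_2-j_1=j_4-j_3$.

Write the indicator of this constraint as $\frac1n\sum_k\omega^{k(j_2-j_1-j_4+j_3)}$. Up to reordering rows and columns, the flattening indexed by $R$ is
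$$\frac1n\sum_kF_{1k}\otimes F_{2k}\otimes F_{3k}\otimes F_{4k},\qquad F_{ik}=\sum_jc_{ij}\,\omega^{\pm kj}\,e_j^\bullet\otimes v_j^\circ.$$
Here $|c_{ij}|=1$. The factor $e_j^\bullet$ is $e_j$ if $i\in R$ and $e_j^{\mathsf T}$ otherwise. The factor $v_j^\circ$ is $v_j$ if $i\le2$ and $v_j^{\mathsf T}$ otherwise.

Always $\|F_{ik}\|\le\sqrt{d+1}\le\sqrt\kappa$, and $\|F_{ik}\|=1$ when exactly one of its two factors is transposed. Summing over $k$ removes the cross terms in $j$, so
$$\Big\|\sum_kF_{ik}F_{ik}^*\Big\|\le\kappa\quad(i\in R),\qquad \Big\|\sum_kF_{ik}^*F_{ik}\Big\|\le\kappa\quad(i\notin R).$$
Factoring a sum as a block row, times a block diagonal, times a block column shows that
$$\Big\|\sum_kX_k\otimes Y_k\otimes Z_k\Big\|\le\Big\|\sum_kX_kX_k^*\Big\|^{1/2}\max_k\|Y_k\|\;\Big\|\sum_kZ_k^*Z_k\Big\|^{1/2}.$$

If $R$ and its complement are both nonempty, take $X_k$ from $R$ and $Z_k$ from the complement. The flattening then has norm at most $\kappa^2/n$. If $R=\{1,2,3,4\}$, take $X_k=F_{1k}$ and $Z_k=1$. Since $\|F_{3k}\|=\|F_{4k}\|=1$, the norm is at most $\kappa/\sqrt n$. The case $R=\emptyset$ is symmetric.

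Fact 1, averaged over the colouring, bounds this group by $Cp^2\kappa/\sqrt n$ in $L^p$. □

**Lemma 9.** Let $M_1,\dots,M_k$, with $k\le n$, be Frobenius-orthonormal matrices with $n$ columns. Suppose that $\|\sum_aM_aM_a^{\mathsf T}\|$ and $\|\sum_aM_a^{\mathsf T}M_a\|$ are at most $\beta\le1$. With probability at least $1-e^{-p}$, the Gram matrix $\Gamma$ of the vectors $M_a\alpha$ satisfies $\|\Gamma-I\|\le Cp\sqrt\beta$.

The proof is in Appendix A.1.

*Proof of Theorem 5.* Put $\eta_1=\eta/20$. The conclusion of Lemma 8 fails with probability at most $\delta/5$. Fix a $Q$ for which it holds. The hypotheses on $n$ and $r$ allow us to take $\lambda=1-\eta_1$, and they give
$$\beta\le Cp\Big(\frac\kappa r+\frac{\kappa^2}n\Big)\le\frac{c\,\eta^6}{p^3},$$
where $c$ is as small as we wish.

Apply Lemma 9 to an orthonormal basis of $\{\mathcal K_Z:Z\in\mathrm{Sym}_{d+1}\}$, using the first part of Lemma 7. This yields (6) with $\theta=\eta_1$ and $\gamma=1-2\eta_1$. Take $\ell=14\sqrt p/\eta_1$, so that $\zeta\sqrt\tau\le\eta_1$. In both parts of the theorem $w\ge1/\eta_1$. Lemmas 6 and 7 therefore apply, with
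$$\int_0^1\varepsilon_s\,ds\le\frac{1+2\eta_1}{(1-2\eta_1)^2(1-\eta_1)^{3/2}}\cdot\frac{2\sqrt\tau}w\Big(\sqrt r\int_0^1h_s\,ds+2\ell^2\sqrt\kappa\Big).$$

For (a), use $h_s\le1$ and $2\ell^2\sqrt\kappa\le\eta_1\sqrt r$. The right side is then at most $2(1+\eta)\sqrt{r\tau}/w$.

For (b), let $A$ be the matrix whose row $i$ is zero, so that $y=e_i$ and $A_s^{\mathsf T}y=sz$. Since $A_s^{\mathsf T}A_s\succeq w^2I$, we get $h_s\le s/w$ and $\int h_s\,ds\le1/(2w)$.

In both cases, averaging over $Q$ completes the proof. □

**Theorem 10.** *Utility Guarantee.* Let $r\ge\kappa$. For every $A$, with probability at least $1-\delta$, Construction 1 satisfies
$$\big|x^{\mathsf T}G(A)x/r-|Ax|^2\big|\le Cp\sqrt{\kappa/r}\;|Ax|^2\qquad\text{for all }x\in\mathbb R^d.$$

*Proof.* By Fact 3, $V$ is flat with probability $1-e^{-p}$. The columns of $\Phi U/\sqrt r$ are the vectors $M_i\alpha$ with $M_i=L_i^{\mathsf T}/\sqrt r$. The $M_i$ are orthonormal, and by (4) Lemma 9 applies with $\beta=\kappa/r$. □

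### 3.3 The sharp threshold

**CONSTRUCTION 2.** Take $r=n$. Let $Q$ be a product of $\lceil C_\eta np\ln n\rceil$ independent rotations, each in a uniformly random coordinate plane and by a uniformly random multiple of $2\pi/n$. This is Kac's walk with discrete angles. Publish $Q$ and $G(A)$ for $\Phi=PQ$.

**Theorem 11.** For every $\eta$ there are $C_\eta$ and $d_\eta$ with the following property. Suppose that $d\ge d_\eta$, $n\ge(1+\eta)d^2$, and $\ln(n/\delta)\le d^{1/3}$. Then Construction 2 is $(\varepsilon,\delta)$-differentially private on $w$-admissible inputs for $w\ge C_\eta\sqrt n\,\tau/\varepsilon$. It also satisfies the conclusion of Theorem 10.

*Proof.* Lemma 14 in Appendix A.2 shows that, with probability $1-e^{-p}$, the matrix $V$ is flat and satisfies (5) and (6) with $\lambda,\gamma,\theta$ depending only on $\eta$. Here $\kappa\le Cd$, so (4) gives $\beta\le\kappa^2/(\lambda n)=O_\eta(1)$.

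Take $\ell=3\sqrt p$. Then $\zeta=O_\eta(1)$ and $\ell^2\sqrt\kappa\le C\sqrt n$. Lemmas 6 and 7 apply with $\varepsilon_s=O_\eta(\sqrt n\,\tau/w)$. The proof of Theorem 10 used only flatness. □

We turn to the converse. Let $\Phi$ depend on Gaussian samples and on an independent variable $\iota$ that takes finitely many values. The variable $\iota$ collects all signs, row choices and discrete rotations, and it may be kept secret.

**Theorem 12.** *Impossibility.* Let $A$ have rank $d$. For $y,z$ in the open unit ball of $\mathbb R^d$, put $A'=A(I+yz^{\mathsf T})$.

(a) Suppose that, for each $\iota$, the entries of $G(A)$ are polynomials in fewer than $d(d+1)/2$ random variables with a joint density. Then for almost every $(y,z)$ there is an event $\mathcal E$ with
$$\Pr[G(A)\in\mathcal E]\ge\Pr[\operatorname{rank}\Phi A=d],\qquad \Pr[G(A')\in\mathcal E]=0.$$

(b) Suppose that $\Phi=PQ$ with $T$ and the orthogonal matrix $Q$ determined by $\iota$, and that $rd>n$. Suppose also that no row of any $\mathcal FQA$ is zero, which holds for almost every $A$. Then $\Phi A$ and $\Phi A'$ have mutually singular laws for almost every $(y,z)$.

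For small $y$ and $z$, the matrices $A$ and $A'$ are neighbours. So no lower bound on singular values restores privacy.

*Proof.* (a) Let $\nu_\iota$ be the law of $G(A)$ given $\iota$. Let $g\nu_\iota$ be its image under $G\mapsto g^{\mathsf T}Gg$, which is the conditional law of $G(Ag)$. For any such law $\nu$, let $\mathcal I(\nu)$ be the set of polynomials on $\mathrm{Sym}_d$ that vanish almost surely. Every other polynomial is almost surely nonzero. Hence two of these laws with different sets $\mathcal I$ are mutually singular.

Fix $\iota$ with $\det\notin\mathcal I(\nu_\iota)$, and any $\iota'$. These $\iota$ have total probability $\Pr[\operatorname{rank}\Phi A=d]$. Since there are finitely many pairs, it suffices to show that $\mathcal I(g\nu_{\iota'})\ne\mathcal I(\nu_\iota)$ for almost every $g=I+yz^{\mathsf T}$.

Suppose instead that equality holds on a set of positive measure. On that set,
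$$f\in\mathcal I(\nu_\iota)\Rightarrow f(g^{\mathsf T}\cdot g)\in\mathcal I(\nu_{\iota'}),\qquad f\in\mathcal I(\nu_{\iota'})\Rightarrow f(g^{-\mathsf T}\cdot g^{-1})\in\mathcal I(\nu_\iota).$$
For fixed $f$, each conclusion says that the coefficients of a polynomial vanish, and these coefficients are analytic in $(y,z)$. So both implications hold for all $y,z$ in the unit ball.

Taking $y=0$ shows that $\mathcal I(\nu_\iota)=\mathcal I(\nu_{\iota'})=:\mathcal I$. The first implication then shows that $\mathcal I$ is stable under all these $g$, and hence under their products. Every matrix near $I$ is such a product, as one sees by changing one row at a time.

Let $G_0$ be a positive definite point in the support of $\nu_\iota$. Each $f\in\mathcal I$ vanishes at $g^{\mathsf T}G_0g$ for all $g$ near $I$, that is, on a neighbourhood of $G_0$. Thus $\mathcal I=\{0\}$. This is impossible, because $d(d+1)/2$ polynomials in fewer variables are algebraically dependent.

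(b) Run the same argument for the laws of $\Phi A$, with the action $Y\mapsto Yg$. If the conclusion fails, then for some $\iota$ the subspace $\mathcal R=\{PQA:\alpha\in\mathbb R^n\}$ is stable under all $g$ near $I$. By linearity it is stable under all $d\times d$ matrices.

The columns of members of $\mathcal R$ span $\mathbb R^r$. Indeed, $\mathbb E_\alpha(\Phi A)(\Phi A)^{\mathsf T}$ is a principal submatrix of a circulant matrix whose eigenvalues are $n$ times the squared row lengths of $\mathcal FQA$. Hence $\mathcal R=\mathbb R^{r\times d}$, contradicting $\dim\mathcal R\le n$. □

Part (a) has three consequences.

1. A projection that is polynomial in its Gaussian samples and preserves rank with probability greater than $\delta$ needs $d(d+1)/2$ samples for its Gram matrix to be private.

2. For $r=n$, the matrix $P$ is almost surely invertible, and $P^{\mathsf T}P$ is linear in the $n/2+1$ independent variables $|(\mathcal F\alpha)_j|^2$, $0\le j\le n/2$. If $d\ge3$ and $n\le d^2$, privacy therefore fails for every $\varepsilon$ and every $\delta<1$. **So the threshold in Theorem 11 is sharp.**

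3. Let $d\ge2$, and let $k\le2d-2$ be the least power of two that is at least $d$. The first $d$ columns of $W$ are $k$-periodic. If $A$ is supported on its first $d$ rows, $PWDA$ depends on $\alpha$ only through $k<d(d+1)/2$ independent sums. Without $D'$, part (a) thus applies for every $n$.

## 4 Implications of the Privacy Guarantee

**Directional Covariance Queries on a Matrix.** Appending a ridge removes the assumption on singular values. Let $A_0$ have at most $n-d$ rows, each of length at most one. Stack $A_0$, $wI_d$ and zero rows to form an $n\times d$ matrix $A$, where
$$w^2=C\big(\sqrt{r\tau}/\varepsilon+\kappa p^3/\varepsilon^2\big).$$

**Theorem 13.** Under the hypotheses of Theorem 5 with $\eta=1$, the matrix $\hat\Sigma=G(A)/r-w^2I$ is $(\varepsilon,\delta)$-differentially private with respect to replacing a row of $A_0$ by zero. With probability at least $1-\delta$, all unit vectors $x$ satisfy
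$$\big|x^{\mathsf T}\hat\Sigma x-|A_0x|^2\big|\le\tilde O\big(\sqrt{d/r}\big)\,|A_0x|^2+\tilde O\Big(\frac{\sqrt d}\varepsilon+\frac{d^{3/2}}{\varepsilon^2\sqrt r}\Big).$$

*Proof.* The matrix $A$ is $w$-admissible, and $|Ax|^2=|A_0x|^2+w^2$. Apply Theorems 5(b) and 10. □

For $r\ge d^2/\varepsilon^2$, the additive term is $\tilde O(\sqrt d/\varepsilon)$. Up to logarithms, this is the error of adding Gaussian noise to $A_0^{\mathsf T}A_0$ [8]. The sketch takes $O(nd\log n)$ operations, and its Gram matrix takes $O(rd^2)$ more.

## 5 Conclusion and Future Works

A circulant sketch needs at least $rd$ Gaussian samples to be private, while its Gram matrix is private for every $r$ between about $d$ and $n$ once $n$ passes about $d^2$.

Three questions remain. For $r<n$, our upper and lower bounds on $n$ differ by logarithmic factors. We have not determined how $w$ must grow as $n/d^2$ decreases to one. Finally, we do not know whether the second term in Theorem 5(b) can be removed when $r$ is much smaller than $d^2$.

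## A Deferred Proofs

### A.1 Proof of Lemma 9

We have $\Gamma=\sum_{i,j}\alpha_i\alpha_jH_{ij}$ with $(H_{ij})_{ab}=(M_a^{\mathsf T}M_b)_{ij}$, and $\mathbb E\Gamma=I$. By Jensen's inequality it suffices to bound $\Gamma(\alpha)-\Gamma(\alpha')$ in $L^p$, for an independent copy $\alpha'$. This difference equals $\sum_{i,j}(\xi_i\xi_j'+\xi_i'\xi_j)H_{ij}$, where $\xi,\xi'=(\alpha\pm\alpha')/\sqrt2$ are independent. By Fact 1 it remains to bound four flattenings.

- For $R=\{1\}$, we get the block matrix $[M_a^{\mathsf T}M_b]$, whose norm is $\|\sum_aM_aM_a^{\mathsf T}\|\le\beta$.
- For $R=\{2\}$, we get the bilinear form $\sum_{a,b}\langle M_bx_a,M_ax_b'\rangle$. By Cauchy–Schwarz its norm is at most $\|\sum_aM_a^{\mathsf T}M_a\|\le\beta$.
- For $R=\emptyset$ and $R=\{1,2\}$, the squared norm is the maximum of $\sum_a\|M_a^{\mathsf T}\sum_bx_bM_b\|_F^2$ over unit vectors $x$. This is at most $\beta$.

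All four norms are at most $\sqrt\beta$. □

### A.2 The preconditioner of Construction 2

We use three published results.

**(i)** [1] Let $X_1,\dots,X_m\in\mathbb R^N$ be independent, with $m\ge N$ and $\mathbb EX_jX_j^{\mathsf T}=I$. Suppose that their one-dimensional marginals have $\psi_1$ norm $O(1)$, and that $\max_j|X_j|=O(\sqrt N)$ with probability at least $1-e^{-\sqrt N}$. Then $\|\sum_jX_jX_j^{\mathsf T}\|=O(m)$ with probability at least $1-2e^{-c\sqrt N}$.

**(ii)** [7] A linear function $X$ of a log-concave random vector satisfies $\Pr[|X|<t\|X\|_{L^2}]\le Ct$ for all $t>0$.

**(iii)** [14] One step of Kac's walk with uniform angles contracts mean-zero functions in $L^2(SO(n))$ by a factor of at most $1-1/(2n)$.

**Lemma 14.** Under the hypotheses of Theorem 11, with probability at least $1-e^{-p}$, the matrix $V=QU$ is flat and satisfies (5) and (6) with positive $\lambda,\gamma,\theta$ depending only on $\eta$.

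*Proof.* Put $N=(d+1)(d+2)/2$ and $m=n/2-1$. For large $d$ we have $m\ge(1+\eta/2)N$. Give $\mathrm{Sym}_{d+1}$ the Euclidean norm defined by $\|Z\|_\star^2=\|Z\|_F^2+(\operatorname{tr}Z)^2$.

The matrix $\mathcal K_Z$ is now circulant. On the $j$th unit Fourier vector $f_j$ it has eigenvalue $\mu_j(Z)=nf_j^*VZV^{\mathsf T}f_j$. For $1\le j\le m$, put $a_j=\min(1,|f_j^*\alpha|^2)$. These are independent truncated exponential variables, with $\mathbb Ea_j^{-1/2}\le3$.

Let $H_1=\mathcal K_I/d$. Let $H_2$ and $H_3$ be the matrices, in a $\star$-orthonormal basis, of the forms
$$\frac1n\|\mathcal K_Z\|_F^2\qquad\text{and}\qquad\frac1n\sum_{j=1}^ma_j\mu_j(Z)^2.$$
The second form is at most the first, and at most $|\mathcal K_Z\alpha|^2/n$.

**Step 1: Haar measure.** Suppose first that $Q$ is uniform on $SO(n)$. We claim that, with probability $1-e^{-cd}$ over $Q$ and $\alpha$,
$$H_1\preceq C_2I,\qquad c_\eta I\preceq H_3\preceq H_2\preceq C_2I,\tag{7}$$
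where $C_2\ge1$ is absolute and $0<c_\eta\le1$.

Write $V=Y(Y^{\mathsf T}Y)^{-1/2}$ with $Y$ an $n\times(d+1)$ standard Gaussian matrix. Put $\Xi=(Y^{\mathsf T}Y/n)^{-1/2}$, $Z'=\Xi Z\Xi$, and $g_j=Y^{\mathsf T}f_j$. Then $\mu_j(Z)=g_j^*Z'g_j$.

Standard Gaussian bounds give $\|\Xi-I\|\le C/\sqrt d$ and $\max_j|g_j|^2\le Cd$, except with probability $e^{-2d}$. This bounds $H_1$. It also gives $\|Z'-Z\|_F\le C\|Z\|_F/\sqrt d$, and so $|\operatorname{tr}(Z'-Z)|\le C\|Z\|_F$. Hence $\|Z'\|_\star$ and $\|Z\|_\star$ are comparable, and we may treat $Z'$ as the variable.

The vectors $g_1,\dots,g_m$ are independent standard complex Gaussians. For fixed $Z'$ with eigenvalues $z_i$, the variable $g_j^*Z'g_j$ has the law of $\sum_iz_iE_i$, with independent standard exponentials $E_i$. It is log-concave with second moment $\|Z'\|_\star^2$, so its $\psi_1$ norm is $O(\|Z'\|_\star)$. As a functional of $Z'$, it has norm at most $|g_j|^2$. By (i), with probability $1-2e^{-c\sqrt N}$,
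$$\sum_{j=1}^m(g_j^*Z'g_j)^2\le Cm\|Z'\|_\star^2\qquad\text{for all }Z'.\tag{8}$$
We have $\mu_{n-j}=\mu_j$, and the frequencies $0$ and $n/2$ contribute at most $Cd^2\|Z'\|_\star^2$. This bounds $H_2$.

For the lower bound, fix $Z'$ with $\|Z'\|_\star=1$ and put $X_j=\sqrt{a_j}\,g_j^*Z'g_j$. By (ii) and the bound on $\mathbb Ea_j^{-1/2}$, we have $\Pr[|X_j|<t]\le Ct$ for all $t$. Consequently
$$\Pr\Big[\sum_jX_j^2\le t^2m\Big]\le e^m\big(\mathbb Ee^{-X_1^2/t^2}\big)^m\le(Ct)^m.$$
Take a $t$-net of the $\star$-unit sphere of size at most $(3/t)^N$. If (8) holds and some unit $Z'$ has $\sum_jX_j^2\le t^2m$, then some point of the net has $\sum_jX_j^2\le Ct^2m$. This has probability at most $(3/t)^N(Ct)^m$. Since $m\ge(1+\eta/2)N$, that is at most $e^{-m}$ for small enough $t=t(\eta)$. This proves (7).

**Step 2: Kac's walk.** For an integer $k$, consider
$$\Psi(Q,\alpha)=\operatorname{tr}\Big(\frac{H_1}{2C_2}\Big)^{2k}+\operatorname{tr}\Big(\frac{H_2}{2C_2}\Big)^{2k}+\operatorname{tr}\Big(\frac{C_2I-H_3}{C_2-c_\eta/2}\Big)^{2k}.$$
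For fixed $\alpha$, this is a polynomial of degree at most $8k$ in $Q$, and $0\le\Psi\le n^{Ck}$ on $SO(n)$. On the event (7), it is at most $3n(1-c_\eta')^{2k}$ for some $c_\eta'>0$.

Choose $k=O_\eta(p)$ so that this last bound is at most $e^{-4p}$. Since $k\ln n=O_\eta(d^{2/3})$, the complement of (7) contributes at most $e^{-cd}n^{Ck}\le e^{-4p}$ to the Haar expectation of $\Psi$.

Let $\mathcal P$ be the space of polynomial functions of degree at most $8k$ on $SO(n)$. Because $8k<n$, discrete and uniform angles induce the same averaging operator on $\mathcal P$. The space $\mathcal P$ is translation invariant and has dimension at most $n^{Ck}$, so $\|f\|_\infty\le n^{Ck}\|f\|_{L^2}$ on $\mathcal P$. By (iii), after $t$ steps the expectation of $\Psi$ is within $n^{Ck}e^{-t/(2n)}$ of its Haar value.

For Construction 2 we conclude that $\mathbb E\Psi\le e^{-2p}$. With probability $1-e^{-p}$ over $Q$, therefore, $\Pr_\alpha[\Psi\ge1]\le e^{-p}$.

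Finally, $\Psi<1$ implies $H_1\preceq2C_2I$, $H_2\preceq2C_2I$ and $H_3\succeq(c_\eta/2)I$. The first bound gives flatness, provided $C_1\ge2C_2$. The other two give (5) with $\lambda=c_\eta/2$, and (6) with $\gamma=\theta=\frac15\sqrt{c_\eta/C_2}$. □
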